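# Two Derivatives are Enough! Submodularity for Prototype Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy prototype selection in `MMD-critic` rests on a theorem of Kim, Khanna and Koyejo: the objective is monotone submodular when the off-diagonal kernel entries are at most about $n^{-3}$ times the diagonal. We give a short proof that differentiates a smooth extension of the objective twice and uses a single estimate. The same argument relaxes the bound to $1/(6m_*)$ for sets of at most $m_*$ prototypes, and the constant 6 is optimal. The published statement needs one correction, since it fails at the empty set. We prove all of its inequalities between nonempty sets, and we renormalize the objective so that the remaining ones hold too. We also correct and prove the theorem on linear forms from which the result was first derived.

## 1 Introduction and Related Work

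A small set of prototypes can summarize a dataset that is too large to inspect. Kim, Khanna and Koyejo (2016), henceforth KKK, choose prototypes greedily so as to reduce their maximum mean discrepancy (MMD) from the data. Their main theoretical claim is that the resulting objective is monotone submodular for kernel matrices close to diagonal (KKK Corollary 3). They derive it from a general criterion for linear forms (KKK Theorem 2).

That derivation has several stages. The objective is written as a linear form in the kernel matrix and bounded between two other linear forms. Their coefficients are summed, and finite differences of the sums yield two rational functions of the sample size and the number of prototypes. These functions are then minimized and compared.

We replace all of these stages with one observation. Increasing the weight of a point moves the prototype distribution along a difference of two probability vectors, and the off-diagonal part of the kernel is small on such differences. Monotonicity and submodularity then take one line each.

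Neither KKK statement is true exactly as printed. Their Corollary 3 fails because of the value assigned to the empty set. Their Theorem 2 omits a sign hypothesis which its proof uses, and which the MMD objective does not satisfy. We give counterexamples, make these two corrections, and prove a stronger form of each corrected statement.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle \mathbf A,\mathbf B\rangle=\sum_{i,j}a_{i,j}b_{i,j}$. The matrix $\mathbf C^-$ has entries $\max(-c_{i,j},0)$. The indicator vector of $\mathsf S\subseteq[n]$ is $\mathbf 1_{\mathsf S}$, the coordinate vectors are $\mathbf e_u$, and $\mathsf S+u$ means $\mathsf S\cup\{u\}$.

For a function $F$ on a family $\mathcal S\subseteq 2^{[n]}$ and distinct $u,v\notin\mathsf S$, put

$$
\begin{aligned}
\Delta_uF(\mathsf S)&=F(\mathsf S+u)-F(\mathsf S),\\
\Delta_{uv}F(\mathsf S)&=F(\mathsf S+u)+F(\mathsf S+v)-F(\mathsf S+u+v)-F(\mathsf S),
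\end{aligned}
$$

whenever the sets involved belong to $\mathcal S$. As in KKK's proofs, $F$ is *monotone* on $\mathcal S$ if every $\Delta_uF(\mathsf S)\ge0$, and *submodular* on $\mathcal S$ if every $\Delta_{uv}F(\mathsf S)\ge0$. On $2^{[n]}$ these are equivalent to the usual definitions, by telescoping. We call $F$ *normalized* if $F(\emptyset)=0$.

### 2.1 Maximum Mean Discrepancy (MMD)

Let $\mathbf K$ be the symmetric kernel matrix of $n\ge2$ data points. For nonempty $\mathsf S$, the prototype objective is

$$
J_b(\mathsf S)=\frac{2}{n|\mathsf S|}\sum_{i\in[n],\,j\in\mathsf S}k_{i,j}-\frac1{|\mathsf S|^2}\sum_{i,j\in\mathsf S}k_{i,j}. \tag{1}
$$

This is a constant minus the squared MMD between the data and the prototypes. KKK set $J_b(\emptyset)=0$. We consider kernel matrices with

$$
k_{i,i}=k_*>0,\qquad 0\le k_{i,j}\le\varepsilon k_*\quad(i\ne j). \tag{2}
$$

The hypothesis of KKK Corollary 3 is (2) with

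$$
\varepsilon=\frac1{n^3+2n^2-2n-3}. \tag{3}
$$

## 3 Submodularity for Prototype Selection

We state the results first, and then show that the corrections are needed and that the constants are optimal. The proofs follow the references.

### 3.1 Linear Forms and the MMD Objective

Let $\mathbf H\in\mathbb R^{n\times n}$ have non-negative entries, with largest entry $h_*>0$. Let $\mathbf E$ be the 0–1 matrix marking the entries equal to $h_*$, and let $\mathbf E'$ mark the others. Let $\nu$ be the largest of those other entries, or $0$ if there are none. Given real matrices $\mathbf A(\mathsf S)$ for $\mathsf S\in\mathcal S$, define

$$
F(\mathsf S)=\langle\mathbf A(\mathsf S),\mathbf H\rangle,\qquad a(\mathsf S)=\langle\mathbf A(\mathsf S),\mathbf E\rangle,\qquad b(\mathsf S)=\langle\mathbf A(\mathsf S),\mathbf E'\rangle .
$$

**Theorem 1 (Linear Forms).** *The function $F$ is monotone if*

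$$
\nu\langle\mathbf C^-,\mathbf E'\rangle\le h_*\langle\mathbf C,\mathbf E\rangle \tag{4}
$$

*for every $\mathbf C=\Delta_u\mathbf A(\mathsf S)$. It is submodular if (4) holds for every $\mathbf C=\Delta_{uv}\mathbf A(\mathsf S)$. In particular, suppose each $\mathbf A(\mathsf S)$ is non-negative on the support of $\mathbf E'$. Then:*

1. *$F$ is monotone if $\nu\, b(\mathsf S)\le h_*\Delta_ua(\mathsf S)$ for all $\mathsf S,u$.*
2. *$F$ is submodular if $\nu\,\big(b(\mathsf S)+b(\mathsf S+u+v)\big)\le h_*\Delta_{uv}a(\mathsf S)$ for all $\mathsf S,u,v$.*

Items 1 and 2 are the conditions $\nu\le h_*\alpha$ and $\nu\le h_*\beta$ of KKK Theorem 2 with denominators cleared, where

$$
\alpha=\frac{\Delta_ua(\mathsf S)}{b(\mathsf S)},\qquad \beta=\frac{\Delta_{uv}a(\mathsf S)}{b(\mathsf S)+b(\mathsf S+u+v)}.
$$

Our main result treats the MMD directly. Its proof does not use Theorem 1.

**Theorem 2 (Monotone Submodularity for MMD).** *Let $\mathbf K$ satisfy (2), and let $\mathcal S=\{\mathsf S:1\le|\mathsf S|\le m_*\}$.*

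1. *If $\varepsilon\le 1/(4m_*)$, then $J_b$ is monotone on $\mathcal S$.*
2. *If $\varepsilon\le 1/(6m_*)$, then $J_b$ is submodular on $\mathcal S$.*

**Corollary 3 (The KKK Condition).** *Let $\mathbf K$ satisfy (2), with $\varepsilon$ given by (3) or with $\varepsilon\le1/(6n)$. Then $J_b$ is monotone and submodular on the nonempty subsets of $[n]$. Moreover, the function*

$$
\tilde J(\emptyset)=0,\qquad \tilde J(\mathsf S)=J_b(\mathsf S)+\tfrac32k_*\quad(\mathsf S\neq\emptyset)
$$

*is normalized, monotone and submodular on all of $2^{[n]}$.*

For the $n=7291$ training digits used by KKK, the admissible $\varepsilon$ grows from about $2.6\times10^{-12}$ to about $2.3\times10^{-5}$.

Each greedy step compares nonempty sets of equal size, so $J_b$ and $\tilde J$ select the same prototypes. For a normalized monotone submodular function, $m$ greedy steps attain at least $1-1/e$ times the maximum over sets of size at most $m$ (Nemhauser et al., 1978). Corollary 3 therefore gives this guarantee for the shifted objective $\tilde J$.

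### 3.2 Limits of the Results

**Example 4 (The Empty Set).** With $J_b(\emptyset)=0$, the printed KKK Corollary 3 fails for *every* kernel satisfying its hypothesis. Scale so that $k_*=1$, and let $r_u=\frac1n\sum_ik_{i,u}$. From (1),

$$
J_b(\{u\})=2r_u-1,\qquad J_b(\{u,v\})=r_u+r_v-\tfrac12(1+k_{u,v}). \tag{5}
$$

Since $r_u\le\frac1n+\varepsilon$, and (3) gives $\varepsilon\le\frac19$, we get

$$
\Delta_{uv}J_b(\emptyset)=r_u+r_v+\tfrac12k_{u,v}-\tfrac32\le 1+\tfrac5{18}-\tfrac32<0 .
$$

For $n\ge3$ monotonicity also fails, because $J_b(\{u\})\le\frac23+\frac29-1<0$.

**Example 5 (Signed Coefficients).** Without the sign hypothesis, items 1 and 2 of Theorem 1 are false, and so is the printed KKK Theorem 2. Take $n=2$, $m=|\mathsf S|$ and

$$
\mathbf H=\begin{pmatrix}1&1/2\\0&1\end{pmatrix},\qquad
\mathbf A(\mathsf S)=\begin{pmatrix}m(6-m)&t_m\\1-t_m&0\end{pmatrix},\qquad (t_0,t_1,t_2)=(0,-12,0).
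$$

Here $h_*=1$, $\nu=\frac12$, $a(\mathsf S)=m(6-m)$ and $b(\mathsf S)=1$. Thus $\alpha=5-2m\ge1$ and $\beta=1$, and both conditions hold. However, $F$ takes the values $0,-1,8$ for $m=0,1,2$, so it is neither monotone nor submodular.

The sign issue also affects the original argument for the MMD on nonempty sets. That argument uses the lower bound $J_b(\mathsf S)\ge k_*(\frac2n-\frac1{|\mathsf S|})$. Suppose $n\ge5$, $\mathsf S=\{1,2\}$, and $k_{1,2}=k_{2,1}>0$ are the only nonzero off-diagonal entries. Then the left side minus the right side is $2k_{1,2}(\frac1n-\frac14)<0$.

**Theorem 6 (Optimal Constants).** *Neither 4 nor 6 in Theorem 2 can be replaced by a smaller positive constant independent of $n$ and $m_*$, even for positive definite $\mathbf K$.*

## 4 Related Work

The closest work is KKK, to whom the objective and the idea of treating the off-diagonal entries as a perturbation are due. Our Theorem 1 is a modest tightening of their argument: it takes differences before bounding entries. The new simplification is the proof of Theorem 2. We know of no other proof of the MMD result and of no earlier correction. Qi et al. (2017) quote it with the bound (3).

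Testing submodularity by the sign of mixed partial derivatives is classical (Topkis, 1978; see also Bach, 2015). Our contribution is the choice of extension and the estimate of its derivatives.

Other work obtains guarantees by changing the objective. Huszár and Duvenaud (2012) discuss approximate submodularity for optimally weighted samples. Gurumoorthy et al. (2017) prove weak submodularity for positive definite kernels when non-negative weights are optimized. Chanda et al. (2026) keep uniform weights and use optimal transport in place of the MMD.

## 5 Conclusion

On nonempty sets, monotone submodularity of the `MMD-critic` objective follows from two derivatives and one bound on a bilinear form. A constant shift extends it to the empty set without changing the selected prototypes. The proof shows that the right scale for the off-diagonal entries is $1/m_*$, whatever the size of the dataset. The condition still requires a nearly diagonal kernel, and by Theorem 6 a substantially weaker one must use more than an entrywise bound.

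## Proof of Theorem 1

Each difference of $F$ equals $\langle\mathbf C,\mathbf H\rangle$, where $\mathbf C$ is the corresponding difference of $\mathbf A$. Comparing entry by entry,

$$
\langle\mathbf C,\mathbf H\rangle\ge h_*\langle\mathbf C,\mathbf E\rangle-\nu\langle\mathbf C^-,\mathbf E'\rangle,
$$

so (4) suffices. Under the sign hypothesis, on the support of $\mathbf E'$ we have $(\Delta_u\mathbf A(\mathsf S))^-\le\mathbf A(\mathsf S)$ and $(\Delta_{uv}\mathbf A(\mathsf S))^-\le\mathbf A(\mathsf S)+\mathbf A(\mathsf S+u+v)$. Hence the conditions in items 1 and 2 imply (4). ∎

## Proof of Theorem 2

Scale so that $k_*=1$, and consider the symmetric bilinear form $N(\mathbf y,\mathbf z)=\mathbf y^\top(\mathbf K-\mathbf I)\mathbf z$. On probability vectors it takes values in $[0,\varepsilon]$. Expanding into four terms, two of each sign, gives

$$
N(\mathbf y,\mathbf z)\ge-2\varepsilon\quad\text{if $\mathbf y$ and $\mathbf z$ are each a difference of two probability vectors.} \tag{6}
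$$

Let $\mathbf q=(\frac1n,\dots,\frac1n)$. For nonzero $\mathbf x\in[0,1]^n$, put $s=\sum_ix_i$, $\mathbf p=\mathbf x/s$ and

$$
G(\mathbf x)=\frac2n-\frac1s+2N(\mathbf q,\mathbf p)-N(\mathbf p,\mathbf p).
$$

At $\mathbf x=\mathbf 1_{\mathsf S}$ we have $\mathbf q^\top\mathbf p=1/n$ and $\mathbf p^\top\mathbf p=1/s$, so $G(\mathbf 1_{\mathsf S})=2\mathbf q^\top\mathbf K\mathbf p-\mathbf p^\top\mathbf K\mathbf p=J_b(\mathsf S)$.

The vectors $\mathbf w=\mathbf q-\mathbf p$ and $\mathbf d_u=\mathbf e_u-\mathbf p$ are differences of probability vectors. Writing $\partial_v$ for $\partial/\partial x_v$, we have $\partial_v\mathbf p=\mathbf d_v/s$, and hence $\partial_v\mathbf w=\partial_v\mathbf d_u=-\mathbf d_v/s$.

**Monotonicity:** Differentiating and applying (6),

$$
\partial_uG=\frac1{s^2}+\frac2sN(\mathbf w,\mathbf d_u)\ \ge\ \frac{1-4\varepsilon s}{s^2}. \tag{7}
$$

Now $\Delta_uJ_b(\mathsf S)=\int_0^1\partial_uG(\mathbf 1_{\mathsf S}+t\mathbf e_u)\,dt$, and $1\le s\le m_*$ on this segment. The integrand is non-negative when $\varepsilon\le1/(4m_*)$.

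**Submodularity:** Differentiating again and applying (6),

$$
-\partial_v\partial_uG=\frac2{s^3}+\frac2{s^2}\Big(N(\mathbf w,\mathbf d_u)+N(\mathbf d_v,\mathbf d_u)+N(\mathbf w,\mathbf d_v)\Big)\ \ge\ \frac{2(1-6\varepsilon s)}{s^3}. \tag{8}
$$

Now $\Delta_{uv}J_b(\mathsf S)=\int_0^1\!\int_0^1-\partial_v\partial_uG(\mathbf 1_{\mathsf S}+t\mathbf e_u+t'\mathbf e_v)\,dt\,dt'$, and $1\le s\le m_*$ on this square. The integrand is non-negative when $\varepsilon\le1/(6m_*)$. ∎

## Proof of Corollary 3

**Nonempty Sets:** Theorem 2 with $m_*=n$ covers $\varepsilon\le1/(6n)$. This includes (3) for $n\ge3$, since then $n^3+2n^2-2n-3\ge n^3\ge6n$. For $n=2$, (3) gives $\varepsilon=\frac19\le\frac1{4n}$, so monotonicity holds, and there is no difference $\Delta_{uv}$ at a nonempty set. At nonempty sets, the differences of $\tilde J$ equal those of $J_b$.

**The Empty Set:** Scale so that $k_*=1$. By (5),

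$$
\Delta_u\tilde J(\emptyset)=2r_u+\tfrac12\ge0,\qquad \Delta_{uv}\tilde J(\emptyset)=r_u+r_v+\tfrac12k_{u,v}\ge0 .\qquad∎
$$

## Proof of Theorem 6

Let $c$ be the proposed constant. Increasing $c$ strengthens the hypothesis, so we may assume $c\ge3$. For large $m$, take $n=m^2$, $m_*=m+2$ and $\varepsilon=1/(cm_*)$. Partition $[n]$ into a set $\mathsf S$ of size $m$, a pair $\{u,v\}$ and a remainder $\mathsf T$.

Give $\mathbf K$ unit diagonal. For $i\neq j$, set $k_{i,j}=0$ if both indices lie in $\mathsf S$, or if both lie outside $\mathsf S$ and at least one is $u$ or $v$. Set all other off-diagonal entries to $\varepsilon$.

**Positive Definiteness:** We have $\mathbf K=(1-\varepsilon)\mathbf I+\varepsilon\mathbf 1\mathbf 1^\top-\varepsilon\mathbf B$, where the 0–1 matrix $\mathbf B$ marks the zeros of $\mathbf K$. There are at most $m^2+4n=5m^2$ zeros, so the Frobenius norm of $\mathbf B$ is at most $\sqrt5\,m$. Every eigenvalue of $\mathbf K$ is therefore at least $1-\varepsilon(1+\sqrt5\,m)>0$.

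**Failure of the Inequalities:** Use the notation of the proof of Theorem 2, at the points $\mathbf x=\mathbf 1_{\mathsf S}+t\mathbf e_u+t'\mathbf e_v$ with $t,t'\in[0,1]$. The vector $\mathbf p$ has mass $1-O(1/m)$ on $\mathsf S$, and $\mathbf q$ has mass $1-O(1/m)$ on $\mathsf T$. So for $i\in\{u,v\}$, with errors $O(\varepsilon/m)$ uniformly in $t,t'$:

- $N(\mathbf p,\mathbf p)$, $N(\mathbf q,\mathbf e_i)$ and $N(\mathbf e_u,\mathbf e_v)$ equal $0$;
- $N(\mathbf q,\mathbf p)$ and $N(\mathbf p,\mathbf e_i)$ equal $\varepsilon$.

Each value of $N$ in (7) and (8) is thus $-2\varepsilon+O(\varepsilon/m)$. Since $\varepsilon s\to1/c$ as $m\to\infty$, we obtain, uniformly in $t,t'$,

$$
s^2\,\partial_uG\to1-\frac4c,\qquad -\frac{s^3}2\,\partial_v\partial_uG\to1-\frac6c .
$$

For large $m$, integration gives $\Delta_uJ_b(\mathsf S)<0$ if $c<4$, and $\Delta_{uv}J_b(\mathsf S)<0$ if $c<6$. ∎
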